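# GB-PANDAS with Misjudged Task Sizes: A Square-Root Law for the Worst-Case Capacity of FIFO Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When service rates are known, weighted-workload routing (GB-PANDAS) is throughput optimal under every non-idling order of service. We ask what remains when the router knows exactly how much faster each task type runs on one server than on another, but misjudges the sizes of the types by factors whose ratios are at most $K$. Max-Weight loses no throughput to such errors. They are also the errors to which the estimator of Blind GB-PANDAS converges when the service times of a type differ between servers only by scale. For bounded arrivals and service times, we prove that every non-idling order of service is stable at loads below $1/\sqrt K$. For all large $K$, we construct systems of many FIFO servers that diverge at load at most $321/\sqrt K$. Two FIFO servers can already diverge at load at most $0.95$ when $K\ge200$. The constructions also show that routing by queue length divided by the exact service rate can be unstable under FIFO at arbitrarily low load, although this rule is throughput optimal when faster tasks are served first. Routing on the logarithm of the workload restores throughput optimality for every $K$.

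## 1 Introduction

In affinity scheduling, the rate at which a task is processed depends on both its type and its server. The GB-PANDAS algorithm [1], [2] sends an arriving task to the server that minimizes the product of the task's mean service time there and the server's workload. With exact rates, this rule is throughput optimal however the servers order their work, provided they do not idle [1], [4]. Yekkehkhany and Nagi [1] therefore point out that one queue per server is enough. They also propose Blind GB-PANDAS, which learns the rates while it runs.

The rule uses two kinds of information. Comparing servers for one task needs only the *relative speeds* of the servers for its type. Adding up a workload needs the *relative sizes* of different types. Max-Weight needs only the first kind, because misjudging the size of a type merely changes the weight of its queue [6]. This paper asks whether GB-PANDAS needs the second kind, and how much capacity it can lose without it.

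The question comes from the estimator in [1], which averages the reciprocals of the observed service times $T$. This average converges to $\mathbb E[1/T]$ rather than to the rate $1/\mathbb E[T]$. If the bias makes slow servers look fast, instability is unsurprising, and Section 5.3 shows that Theorem 1 of [1] fails as stated for this reason. The interesting case is the one in which a task has a random size and each server processes it at a fixed, type-dependent speed. The bias then depends on the type alone, so all relative speeds are learned exactly and only the sizes are wrong. The estimator is easy to correct, but the same kind of error arises whenever sizes are guessed, or tasks are simply counted.

We show that the order of service now decides stability. Let $K$ be the spread of the size errors. Every non-idling order keeps a fraction $1/\sqrt K$ of the capacity region, whereas the usual quadratic Lyapunov function gives only $1/K$. Our main result is that first-in-first-out (FIFO) service attains this worst case up to an absolute constant. Each task visits one server only, and the router knows which servers suit it, yet the guaranteed fraction of capacity tends to zero as $K$ grows. A suitable priority order, in contrast, loses nothing.

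The cause is an oscillation. A burst of underestimated work is almost invisible when it joins a FIFO queue. It shows up later, as other tasks pile up behind it. The server then looks congested and exports its own tasks to servers that process them slowly, where they form new bursts.

Section 2 gives the model, and Section 3 identifies the limit of Blind GB-PANDAS. Section 4 proves the square-root law. Section 5 contains small examples and two remedies. Section 6 reviews related work and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 System Model

There are finite sets $\mathcal L$ of task types and $\mathcal M$ of servers, and time is slotted. Let $Q_{i,m}(t)$ be the number of type $i$ tasks at server $m$ at the start of slot $t$, including one in service. In each slot, the arrivals are routed on the basis of $Q(t)$, and then every nonempty server gives one unit of service.

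**Task arrivals:** The numbers of type $i$ arrivals in different slots are i.i.d. and bounded, with mean $\lambda_i>0$.

**Service times:** The service times of type $i$ on server $m$ are i.i.d. copies of a bounded positive integer variable $T_{i,m}$ with mean $\tau_{i,m}=1/\mu_{i,m}$. All arrival and service sequences are independent.

**Scheduling:** Scheduling policies are non-idling and non-preemptive. They may use the whole history, but do not see service times in advance.

### 2.1 Capacity Region and Stability

The *load* is
$$\rho=\min\Big\{\max_m\sum_i\lambda_{i,m}\tau_{i,m}\ :\ \lambda_{i,m}\ge0,\ \sum_m\lambda_{i,m}=\lambda_i\Big\},$$
and the capacity region is $\{\rho<1\}$. A system is *stable* if, from every initial state,
$$\lim_{r\to\infty}\ \limsup_{N\to\infty}\frac1N\sum_{t<N}P(\|Q(t)\|_1>r)=0 .$$
It *diverges* if $\liminf_t\|Q(t)\|_1/t>0$ with positive probability, which rules out stability. A policy is *throughput optimal* if it is stable whenever $\rho<1$.

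## 3 The Blind GB-PANDAS Algorithm and Its Limit

We use one estimate per pair $(i,m)$, so that no prior knowledge of the rates is required. The estimate $\widetilde\mu_{i,m}(t)$ starts at an arbitrary positive value. After the first completion, it is the average of the reciprocals of the completed service times of that pair.

**Routing policy [1]:** Each task *explores* independently with probability $p(t)$, in which case it joins a uniformly random server. Here $p(t)>0$, $p(t)\to0$ and $\sum_tp(t)=\infty$. Otherwise, a task of type $i$ joins a server minimizing $\widetilde W_m/\widetilde\mu_{i,m}$, where $\widetilde W_m=\sum_jQ_{j,m}/\widetilde\mu_{j,m}$.

Under FIFO, every pair is served infinitely often by the Borel–Cantelli lemma. Under any scheduling policy with this property,
$$\widetilde\mu_{i,m}(t)\to\kappa_{i,m}\,\mu_{i,m}\quad\text{a.s.},\qquad \kappa_{i,m}=\mathbb E[T_{i,m}]\,\mathbb E[1/T_{i,m}].$$
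Call the system a *scale family* if, for each $i$, the laws of the $T_{i,m}$ differ only by scale factors. Then $\kappa_{i,m}=\kappa_i$ depends only on the type. The limiting rule belongs to the following class.

**Definition 1.** For positive *weights* $w=(w_{i,m})$, the *perceived workload* of server $m$ is
$$V_m(t)=\sum_jw_{j,m}\tau_{j,m}Q_{j,m}(t).$$
The *distortion* of $w$ is $\max_{m,i,j}w_{i,m}/w_{j,m}$. Given a *price function* $\phi$, slot $t$ is *$\epsilon$-accurate* if $p(t)\le\epsilon$ and, for each $i$, every server $m$ that the router might choose for a non-exploring task of type $i$ satisfies
$$\tau_{i,m}\phi(V_m(t))\le(1+\epsilon)\min_{m'}\tau_{i,m'}\phi(V_{m'}(t)).$$
A router *follows* $w$ if, for every $\epsilon>0$, almost surely all but finitely many slots are $\epsilon$-accurate. Unless stated otherwise, $\phi(v)=v$.

There are two main examples.

- On a scale family in which every pair is served infinitely often, Blind GB-PANDAS follows $w_{i,m}=1/\kappa_i$. The distortion is $\max_i\kappa_i/\min_i\kappa_i$.
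- *Weighted join-the-shortest-queue* (weighted JSQ) never explores and minimizes $\sum_jQ_{j,m}/\mu_{i,m}$, using the exact rates. It follows $w_{i,m}=\mu_{i,m}$.

Multiplying all weights by one constant does not change either rule.

## 4 Worst-Case Capacity of the Blind GB-PANDAS Algorithm

Section 4.1 collects the general tools, Section 4.2 builds the unstable system, and Section 4.3 states and proves the main theorem.

### 4.1 Preliminary Materials and Lemmas

For $x\in\mathbb R_+^{\mathcal L}$, write $v_m(x)=\sum_jw_{j,m}x_j$.

**Lemma 1.** *Let the router follow $w$ with price $\phi(v)=v$ or $\phi(v)=\log(1+v)$. Suppose there are constants $\beta,C\ge0$ and functions $F_m:\mathbb R_+^{\mathcal L}\to\mathbb R_+$ with Lipschitz gradients such that*

1. *$\partial_iF_m(x)\le\beta\phi(v_m(x))+C$ for all $i$ and $x$;*
2. *$\partial_jF_m(x)\ge\phi(v_m(x))-C$ whenever $x=(\tau_{i,m}Q_{i,m}(t))_i$ and $m$ serves type $j$ in slot $t$.*

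*Then the system is stable if $\beta\rho<1$.*

**Lemma 2.** *If $w$ has distortion at most $K$, there are functions $F_m\ge0$ with Lipschitz gradients such that $v_m\le\partial_iF_m\le\sqrt K\,v_m$ for all $i$.*

The instability proofs work on single sample paths. In all our examples, arrivals are Bernoulli with $\lambda_i<1$, and each server takes the tasks of any one type in order of arrival. A path is *$\epsilon$-regular from $t_0$* if, for all $t_0\le u\le t$:

- the number of type $i$ arrivals in $(u,t]$ is within $\epsilon t$ of $\lambda_i(t-u)$;
- any $N$ consecutive tasks of a pair $(i,m)$ that arrived by time $t$ have total service time within $\epsilon t$ of $N\tau_{i,m}$;
- at most $\epsilon t$ tasks explore in $(t_0,t]$;
- every estimate in use at time $t$ is within a factor $1+\epsilon$ of its limit.

Let $W_m(t)$ be the actual unfinished work at $m$ just after the arrivals of slot $t$.

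**Lemma 3.** *Fix $\epsilon>0$, numbers $z_m\in(0,1]$, and distinct types $i_m$ with $\tau_{i_m,m}\ge3$. For all large $t_0$, the following event has positive probability under Blind GB-PANDAS started empty: the path is $\epsilon$-regular from $t_0$, and at time $t_0$ each server $m$ holds only tasks of type $i_m$, with $|W_m(t_0)-z_mt_0|\le\epsilon t_0$. The same is true for weighted JSQ started at time $t_0$ from a suitable state.*

On a regular path, $\mathrm{err}$ denotes any quantity of absolute value at most $C\epsilon t$, where $t$ is the latest time involved and $C$ depends only on the system. We always choose $\epsilon$ after the system and take $t_0\ge1/\epsilon$. Thus $\mathrm{err}$ also covers rounding and the effect of a single slot. All statements below about where tasks go refer to non-exploring tasks. The others contribute $\mathrm{err}$.

For a FIFO server, let $D_m(t)$ be the age of its oldest task, counting tasks present at $t_0$ as having arrived at $t_0$. Put $Z_m(t)=t+W_m(t)$. As long as the server has not emptied, for $t_0\le u\le t$,
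$$Z_m(t)-Z_m(u)=\text{work that joins }m\text{ in }(u,t],\tag{1}$$
$$D_m(t)\ge t-u\iff t<Z_m(u).\tag{2}$$

Our examples have *heavy* types of weight $K$ and *light* types of weight at most 1. Suppose that one heavy type sends all its tasks to $m$, at work rate $h$, and that all other tasks at $m$, including any left from time $t_0$, are light. The heavy tasks present are then those that arrived in the last $D_m$ slots, so
$$KhD_m-\mathrm{err}\le V_m\le KhD_m+W_m+\mathrm{err}.\tag{3}$$

To obtain such weights under Blind GB-PANDAS, fix a variable $\xi\in\{1,B\}$ with $\mathbb E[\xi]\,\mathbb E[1/\xi]=K$. One exists for any integer $B\ge4K$, by continuity in $P(\xi=1)$. Light service times will be multiples of $\xi$, and heavy service times will be deterministic. This is a scale family of distortion $K$, with weights that rescale to $1$ and $K$.

### 4.2 A Staged Network

Let $K\ge3200^2$, and set
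$$n=\lfloor\sqrt K/2\rfloor,\qquad h=80/n,\qquad q=\lceil\log_2n\rceil .$$
Then $2h\le0.1$ and $Kh\ge320n$. We choose a large even integer $G$ depending on $K$, then a large integer $\Omega$, then $\epsilon$, and finally $t_0$. Constants in $O(\cdot)$ depend only on $K$.

Informally, the tasks exported by each stage make the next stage oscillate, and the next stage is twice as large. The last stage overloads a reference server, which feeds the first stage. Within a stage, $n$ layers must take turns receiving the same stream of tasks. We keep them from synchronizing by giving them very different time scales.

**Servers:** The reference server $0$ has *size* $\sigma_0=1$. The others form layers $r=1,\dots,qn$, and stage $k$ consists of layers $(k-1)n+1,\dots,kn$. For $r,k\ge0$, put
$$s_r=2n^{-2}G^{\,r-qn-1},\qquad S_k=2^{k+1}n^{-2}.$$
Layer $r$ of stage $k$ has $S_k/s_r$ servers, each of size $\sigma_m=s_r$. Stage $k$ therefore has total size $nS_k$.

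**Outlets:** An *outlet* is a set $\Gamma$ of servers with a *volume rate* $\nu_\Gamma$. Stage $k\le q$ has two kinds.

- Each of its servers forms a *private* outlet $\{m\}$ of rate $20\sigma_m$.
- Each set containing one server from each of its layers is a *shared* outlet. These have equal rates, which add up to $20nS_k$.

An additional stage $q+1$ has no servers and a single outlet $\emptyset$ of rate $80nS_q$. For every $k\le q+1$, the outlets of stage $k$ have total rate $80nS_{k-1}$.

**Heavy types:** Each server $m\ne0$ is the *home* of a heavy type with arrival rate $h$ and service time 1 there.

**Light types:** Each outlet $\Gamma$ of stage 1 has one light type, with home $0$ and volume rate $\nu_\Gamma$. Each outlet $\Gamma$ of stage $k+1\ge2$ has one light type for every server $o$ of stage $k$, with home $o$ and volume rate $\nu_\Gamma\sigma_o/(nS_k)$. Every light task has *volume* $d=1000\,\mathbb E[\xi]$, so the arrival rate of a type is its volume rate divided by $d$. Its mean service time is
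$$d/\sigma_m\ \text{ on }m\in\Gamma\cup\{0\},\qquad d/(n\sigma_o)\ \text{ at a home }o\ne0 .$$
We call a light task a *visitor* at the servers of its outlet.

The type–server pairs just listed are *admissible*. All other pairs have service time $\Omega\xi$ (light) or $\Omega$ (heavy).

The light types with home $o\neq0$ have total volume rate $80\sigma_o$, so they bring work at rate $h$ when served at home. Those with home $0$ bring work at rate $80nS_0=2h$. Serving every task at home shows that
$$\rho\le2h=160/n\le321/\sqrt K.\tag{4}$$
Admissible pairs can bring work to a server $m\ne0$ at rate at most $2h+20+20n\le21n$. The outlet $\emptyset$ has rate at least $160$, and all outlets together have rate at most $640$.

Apply Lemma 3 with $z_0=1$ and $z_m=\sigma_m/K$. Use a type of outlet $\emptyset$ at server $0$ and a type of outlet $\{m\}$ at server $m$. Fix a path in the resulting event, with FIFO service. Put
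$$y(t)=W_0(t),\qquad \theta_m(t)=\frac{\sigma_m\,y(t)}{Kh}.$$
Let $\zeta\le\infty$ be the first time $t\ge t_0$ at which
$$y(t)<t/2\qquad\text{or}\qquad W_m(t)<\sigma_mt/(8K)\ \text{ for some }m\ne0.\tag{5}$$
No server is empty on $[t_0,\zeta]$. The next three lemmas concern this interval.

**Lemma 4.** *Tasks use admissible pairs only. For $u\le t$ we have $|y(t)-y(u)|\le640(t-u)+\mathrm{err}$. For $m\ne0$ we have $W_m\le22n\theta_m$, and:*

- *(R1) if $D_m\ge1.01\,\theta_m$, no visitor joins $m$;*
- *(R2) if $D_m\le0.9\,\theta_m$, no task whose outlet contains $m$ joins server $0$;*
- *(R3) if $D_m\ge1.01\,n\theta_m$, no light task with home $m$ joins $m$.*

In particular, $\theta_m(t)/(\sigma_mt)$ lies between two positive constants that depend only on $K$.

A light task with outlet $\Gamma$ is *released* if it joins a server of $\Gamma\cup\{0\}$ without exploring. Stage $k$ is *supplied* if, for each of its outlets $\Gamma$ and all $\max(t_0,t/2)\le u\le t\le\zeta$, the tasks of $\Gamma$ released in $(u,t]$ have volume at least
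$$\nu_\Gamma\Big(\frac{t-u}2-O\big(s_{(k-1)n}\,t\big)\Big).\tag{6}$$
Stage 1 is supplied, because all its non-exploring tasks are released. For a server $m$ of stage $k$, the error term inside the parentheses is $O(\sigma_mt/G)=O(\theta_m(t)/G)$.

Call a time $v$ a *dip* of $m$ if $D_m(v)\le\theta_m(v)/4$. The time $t_0$ is a dip of every $m\neq 0$.

**Lemma 5.** *Let $m$ belong to a supplied stage. Let $v$ be a dip of $m$, put $\theta=\theta_m(v)$, and suppose $v+30n\theta\le\zeta$. Then there is a dip $v'\in[v+4\theta,v+30n\theta]$ such that*

1. *$D_m\le0.9\,\theta_m$ on the intake interval $J=(v,v+\theta/2]$;*
2. *$D_m\ge1.01\,n\theta_m$ on the release interval $[v+1.2n\theta,\ v'-0.3n\theta]$, which may be empty.*

We call $(v,v']$ a *cycle* of $m$. The part of a cycle outside its release interval has length at most $3n|J|$. The next lemma shows that release intervals are long on average.

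**Lemma 6.** *If stage $k\le q$ is supplied, then so is stage $k+1$.*

### 4.3 Worst-Case Capacity Theorem and Proof

**Theorem 1.**

*(a) If the router follows weights of distortion at most $K$ and $\rho<1/\sqrt K$, the system is stable under every scheduling policy of Section 2. This applies in particular to Blind GB-PANDAS with FIFO service on any scale family of distortion at most $K$.*

*(b) For every $K\ge3200^2$, there is a scale family of distortion $K$ and load $\rho\le321/\sqrt K$ on which Blind GB-PANDAS with FIFO service, started empty, diverges.*

**Proof:** Part (a) follows from Lemmas 1 and 2 with $\beta=\sqrt K$.

For (b), take the system and path of Section 4.2. The load bound is (4). It suffices to show that $\zeta=\infty$, since then $W_0(t)\ge t/2$ for all $t\ge t_0$ and service times are bounded. By Lemma 6, all stages are supplied. Suppose that $\zeta<\infty$.

Released tasks of the outlet $\emptyset$ join server $0$. With $u=\max(t_0,\lceil\zeta/2\rceil)$, (6) gives
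$$y(\zeta)\ge y(u)+79(\zeta-u)-O(\zeta/G).$$
Since $y(t_0)=t_0+\mathrm{err}$, the right side is at least $\zeta-O(\zeta/G)$ for either value of $u$. So the first alternative in (5) does not occur.

Suppose instead that $W_m(\zeta)<\Delta:=\sigma_m\zeta/(8K)$. Work falls by at most one per slot, so $W_m\le2\Delta$ on $[\max(t_0,\zeta-\Delta),\zeta]$. This interval cannot contain $t_0$, because then $W_m(t_0)=\sigma_mt_0/K+\mathrm{err}>2\Delta$. Throughout it,
$$V_m/\sigma_m\le\zeta/4+\mathrm{err}\le0.6\,V_0 .$$
Hence every released task of the outlet $\{m\}$ joins $m$. By (6), these tasks bring work at least $10\Delta-O(\Delta/G)\ge9\Delta$. Thus $W_m(\zeta)\ge8\Delta$, a contradiction. ∎

## 5 Examples and Remedies

### 5.1 Instability with Two Servers

The system of Section 4.2 is very large. The oscillation itself needs only two servers.

**Theorem 2.** *For every $K\ge200$, there is a scale family with two servers, four types, distortion $K$ and load at most $0.95$ on which Blind GB-PANDAS with FIFO service, started empty, diverges.*

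**Proof:** Each server is the home of one light and one heavy type.

- A light task takes time $3\xi$ at home and $4\xi$ away. Its type brings work at rate $0.9$ when served at home.
- A heavy task takes time $3$ at home and $3\lceil2000K^2\rceil$ away. Its type brings work at rate $h=0.05$ when served at home.

Thus $\rho\le0.95$. About the weights, we use only that heavy tasks have weight $K$ at home and that light weights lie in $[3/4,1]$.

By Lemma 3, start a regular path with light work $t_0/10$ at server 1 and heavy work $t_0$ at server 2, both of home types. Let $\delta=1/(200K)$, and let $\zeta$ be the first time at which some $W_m(t)<\delta t$. By induction on $t\le\zeta$, we have $0.7\delta t\le V_m\le3Kt$, and heavy tasks stay home. Each server then receives work at rate at most $b=0.9+1.2+0.05=2.15$. We argue up to time $\zeta$.

Say that a *phase* starts at $u$ if, after possibly exchanging the names of the servers,
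$$W:=W_2(u)\ge u/20,\qquad W_1(u)\le0.11W,\qquad D_1(u)\le0.05W.$$
A phase starts at $t_0$. For $0\le x\le W$, put $g(x)=x+(W-x)/b$.

At time $u+x$, server 2 still holds $W-x$ of its old work and everything that joined it later. In the first phase the old work is all heavy. In later phases it took at least $(W-x)/b-\mathrm{err}$ slots to arrive. In both cases,
$$V_2(u+x)\ge Kh\,g(x)-\mathrm{err}.$$
Suppose that all light tasks since $u$ have joined server 1, so that it has received work at rate $b$. By (1) and (2), up to $\mathrm{err}$,
$$W_1(u+x)\le0.11W+1.15x\le1.26\,g(x),$$
$$D_1(u+x)\le\max\{0.16W,\ x-(x-0.11W)/b\}\le0.59\,g(x).$$
The right-hand inequalities need only be checked at $x=0$ and $x=W$. Since $Kh\ge10$, (3) gives $\frac43V_1\le0.96\,V_2$. By induction, all light tasks join server 1 until time $u+W$.

At that time, up to $\mathrm{err}$, server 2 holds work $0.05W$ and server 1 holds at least $1.15W$. Let $u'=Z_2(u+W)=u+1.05W+\mathrm{err}$. Again up to $\mathrm{err}$,
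$$W_1(u')\ge1.1W,\qquad D_2(u')\le0.05W,\qquad W_2(u')\le0.1075W.$$
Since $u'\le21.06W$, a new phase starts at $u'$ with the servers exchanged. Throughout each phase, $W_1+W_2\ge W-\mathrm{err}\ge t/23$.

Finally, suppose that $\zeta<\infty$ and $W_m(\zeta)<\delta\zeta$. During the preceding $\delta\zeta$ slots, $W_m\le2\delta\zeta$, so these slots come after $t_0$. In them $V_m\le\zeta/100+\mathrm{err}$, while the other server has perceived workload at least $\zeta/40$. All light tasks therefore join $m$, and $W_m(\zeta)\ge1.15\,\delta\zeta-\mathrm{err}$. This contradiction shows that $\zeta=\infty$, so the total work is at least $t/23$ forever. ∎

### 5.2 Restoring Throughput Optimality

**Theorem 3.** *For arbitrary positive weights $w$, each of the following is throughput optimal.*

*(a) The router follows $w$, and a free server $m$ always starts a waiting task of largest weight $w_{i,m}$.*

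*(b) The router follows $w$ with price $\log(1+v)$, and the scheduling policy is any policy of Section 2.*

**Proof:** We apply Lemma 1 with $\beta=1$.

For (a), take $F_m(x)=\frac12\sum_{i,j}\min(w_{i,m},w_{j,m})x_ix_j$. Then
$$\partial_iF_m=v_m-\sum_j(w_{j,m}-w_{i,m})^+x_j\le v_m .$$
If type $i$ is in service, all tasks of larger weight arrived during that service. Their number is bounded, which gives the second condition.

For (b), take $F_m(x)=\big(\sum_jx_j\big)\log(1+v_m(x))$. Its second derivatives are bounded. Moreover,
$$\partial_iF_m-\log(1+v_m)=\frac{w_{i,m}\sum_jx_j}{1+v_m}$$
lies between $0$ and the distortion of $w$. ∎

By (b), replacing $\widetilde W_m$ with $\log(1+\widetilde W_m)$ makes Blind GB-PANDAS with FIFO service throughput optimal on every scale family, without changing its estimator. The next consequence involves no estimation at all.

**Corollary 1.** *Weighted JSQ is throughput optimal if each server starts its fastest waiting task first. Under FIFO it can diverge from a suitable initial state, even with deterministic service times. This happens in a two-server system of load at most $0.95$, and in larger systems of arbitrarily small load.*

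**Proof:** The first claim is Theorem 3(a) with $w_{i,m}=\mu_{i,m}$.

In the proof of Theorem 2, take $K=200$ and $\xi\equiv200$. The weights $600/\tau_{i,m}$ are $1$ or $3/4$ for light tasks and $200$ for heavy tasks at home, as that proof requires.

In Section 4.2, take an integer $K$, deterministic service times and $d=K$. The weights $K/\tau_{i,m}$ equal $K$ for heavy tasks at home and $1$ for light tasks at server $0$. On the other admissible pairs they equal $\sigma_m$ or $n\sigma_m$, which are at most 1. These are the only properties of the weights used in Lemmas 4–6 and in the proof of Theorem 1(b). Now let $K\to\infty$ in (4). ∎

### 5.3 Bias That Depends on the Server

Outside scale families, the estimator of [1] can fail for a simpler reason. Take two types and two servers, with $\lambda_1=\lambda_2=0.4$ and $T_{i,i}=2$. For $m\ne i$, let $T_{i,m}$ be $1$ or $9$ with equal probability. Then $\rho\le0.8$, but the estimated rate of the slow pairs tends to $5/9>1/2$.

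By Lemma 3, start a regular path with work $t_0$ of the slow type on each server. While tasks use the slow pairs, each server receives work at rate 2, so $W_m(t)=t+\mathrm{err}$. The two estimated workloads then agree up to $\mathrm{err}$, and the slow pairs remain preferred. The system therefore diverges, both under FIFO and under the priority scheduling of [1].

Using the reciprocal of the sample mean removes the bias. The router then follows weights of distortion 1, provided that every pair is served infinitely often, and Theorem 1(a) gives throughput optimality.

## 6 Related Work

Weighted-workload routing is a case of Stolyar's MinDrift rule [3] and was developed for data locality in [2]. With exact rates, Dai and Harrison [4] prove maximal stability under arbitrary non-idling scheduling. Xu [5] shows, in a Markovian model with resource pooling, that even the heavy-traffic limit of the stationary workload does not depend on the scheduling policy. Theorems 1 and 3 show that this insensitivity fails for misjudged sizes, and quantify by how much. Yang, Srikant and Ying [7] study learning under Max-Weight with consistent estimates. Their instability example is caused by lack of exploration, whereas our examples explore forever.

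The closest stability results are those of Foss and Chernova [8] and Bramson [9] on join-the-shortest-queue. When service times depend only on the server or only on the class, subcritical systems are stable, and [9] covers all non-idling disciplines. When service times depend on both, plain JSQ can be unstable because it ignores the rates [5], [10]. Corollary 1 shows that weighting by the exact rates does not repair this under FIFO. Moyal and Perry [11] obtain instability from random routing errors of a different kind.

Bramson [12] showed that FIFO networks can be unstable at arbitrarily low load, using tasks that visit many queues in turn. Oscillations in load balancing are known to arise from old information [13], from overload controls [14], and in large flexible server pools [15]. Our bursts resemble the herding in [13], although our router always sees the current queues. We know of no earlier matching bounds on the capacity lost to misjudged sizes.

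The remedies in Theorem 3 adapt known ideas. The function in part (a) is the cost of Smith's rule, which underlies analyses of greedy assignment to unrelated machines [16], [17]. Slowly growing functions of the queue length are used to handle unknown task sizes in [9] and [18].

## 7 Conclusion and Future Work

When relative speeds are exact and task sizes are misjudged with spread $K$, the fraction of the capacity region that GB-PANDAS with FIFO service can guarantee over all systems is of order $1/\sqrt K$. No non-idling order of service has a guarantee that is worse by more than a constant factor.

Three questions remain. We have not optimized the constant 321. We do not know the smallest distortion at which FIFO loses throughput optimality, only that it is at most 200. Finally, consider the fastest-first priority rule on a scale family. Theorem 1(a) bounds its loss, and Theorem 3(a) removes the loss when the order of speeds agrees with the order of weights. Whether it can diverge below capacity otherwise is not settled here.

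## Appendix

### A. Proof of Lemma 1

Let $X_{i,m}(t)$ be $\tau_{i,m}$ times the number of waiting type $i$ tasks at $m$, plus the actual remaining time of the task in service if it has type $i$. Let $\mathcal F_t$ be the history before slot $t$ together with these remaining times. The differences $X_{i,m}-\tau_{i,m}Q_{i,m}$ are bounded.

In one slot, $X_{i,m}$ gains $\tau_{i,m}$ for each of the $A_{i,m}(t)$ tasks routed to that pair. It gains the actual service time minus $\tau_{i,m}$ if such a task starts service, and this term has conditional mean zero. It loses 1 if type $i$ is served. All these increments are bounded.

Put $\Phi=\sum_mF_m(X_{\cdot,m})$ and $\pi_m=\phi(V_m(t))$. An idle server has $\pi_m=0$. Taylor's formula and the two hypotheses give
$$\mathbb E[\Phi(t+1)-\Phi(t)\mid\mathcal F_t]\le\beta\sum_{i,m}\pi_m\tau_{i,m}\mathbb E[A_{i,m}(t)\mid\mathcal F_t]-\sum_m\pi_m+C'.$$
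In an $\epsilon$-accurate slot, the double sum is at most
$$(1+\epsilon)\sum_i\lambda_i\min_m\tau_{i,m}\pi_m+C''\epsilon\sum_m\pi_m\le\big((1+\epsilon)\rho+C''\epsilon\big)\sum_m\pi_m,$$
by the definition of $\rho$. For small $\epsilon$, the drift in such a slot is therefore at most $C'-\delta\sum_m\pi_m$ for some $\delta>0$.

Let $\eta$ be the first slot from $t_1$ on that is not $\epsilon$-accurate. Then $\{t<\eta\}\in\mathcal F_t$. Summing the drift over $t_1\le t<\min(N,\eta)$ and using Markov's inequality gives
$$\limsup_N\frac1N\sum_{t<N}P\Big(\sum_m\phi(V_m(t))>r\Big)\le P(\eta<\infty)+\frac{C'}{\delta r}.$$
Let $t_1\to\infty$ and then $r\to\infty$. Since $\sum_m\phi(V_m)\to\infty$ as $\|Q\|_1\to\infty$, the system is stable. ∎

### B. Proof of Lemma 2

Fix $m$ and drop it from the notation. By scaling $F$, we may assume $w_j\in[1,K]$. For $K=1$, take $F=v^2/2$. Otherwise, put $\beta=\sqrt K$ and
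$$L=\sum_j\frac{K-w_j}{K-1}x_j,\qquad H=\sum_j\frac{w_j-1}{K-1}x_j,$$
so that $v=L+KH$. Define
$$F=\frac12L^2+KLH+\frac K2H^2+\frac{\beta-1}2\big((L-\beta H)^+\big)^2 .$$
This function is nonnegative and has a Lipschitz gradient. Each $\partial_iF$ is a convex combination of $F_L$ and $F_H$, so it suffices to place these two in $[v,\beta v]$.

If $L\le\beta H$, then $F_L=v$ and $F_H=K(L+H)\ge v$. Also,
$$\beta v-F_H=\beta(\beta-1)(\beta H-L)\ge0.$$
If $L\ge\beta H$, then $F_H=\beta v$ and $F_L=\beta(L+H)\le\beta v$. Also,
$$F_L-v=(\beta-1)(L-\beta H)\ge0. \qquad∎$$

### C. Proof of Lemma 3

For each pair, draw in advance the sequence of service times that its tasks will use. By the strong law, there are $N_0$ and $c$ such that, with probability at least $1/2$, every sequence has two properties. First, for all $N$, its first $N$ terms sum to within $\epsilon N/10+c$ of $N\tau_{i,m}$. Second, for all $N\ge N_0$, the estimate formed from these terms is within a factor $1+\epsilon$ of its limit. Fix such sequences.

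Because $0<\lambda_i<1$ and $p(t)>0$, any prescribed pattern of Bernoulli arrivals and routing decisions up to $t_0$ has positive probability. Prescribe the following pattern.

1. Send $N_0$ tasks to each pair. For large $t_0$, all of them finish before $t_0/3$.
2. For each $m$, send one task of type $i_m$ to $m$ in each of the last $\lfloor z_mt_0/(\tau_{i_m,m}-1)\rfloor\le t_0/2$ slots.
3. Allow no other arrivals.

Server $m$ is busy during the slots of step 2, so $W_m(t_0)$ is within $\epsilon t_0$ of $z_mt_0$ for large $t_0$. The second and fourth regularity conditions hold by the choice of the sequences. The first and third concern only independent randomness after $t_0$. By the strong law and $p(t)\to0$, their probability tends to 1 as $t_0\to\infty$.

For weighted JSQ, start with $\lfloor z_mt_0/\tau_{i_m,m}\rfloor$ tasks of type $i_m$ at each server $m$ and omit the prescribed pattern. ∎

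### D. Proof of Lemma 4

Suppose that only admissible pairs have been used before time $t\le\zeta$. The bounds on the input rates and the definition of $\zeta$ give
$$c_1t-\mathrm{err}\le V_m(t)\le C_1t+\mathrm{err}$$
for all $m$, where $c_1,C_1>0$ do not depend on $\Omega$. For large $\Omega$ and then small $\epsilon$, every inadmissible pair has a value of $\tau_{i,m}V_m$ more than twice that of any admissible pair. The first claim follows by induction. The bound on $y$ follows because the total volume rate is at most 640.

Up to a factor $1+C\epsilon$, a light task minimizes among the following quantities: $V_m/\sigma_m$ for $m$ in its outlet, $V_0=y+\mathrm{err}$, and $V_o/(n\sigma_o)$ if its home is $o\ne0$.

If a visitor joins $m$ at time $u$, then (3) gives $D_m(u)\le\theta_m(u)+\mathrm{err}$. Work arrives at rate at most $21n$, and $W_m(t_0)\le\theta_m(u)$. Hence
$$W_m(u)\le(21n+1)\theta_m(u)+\mathrm{err}.$$
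This also holds at $u=t_0$. Given $t$, take the last such $u\le t$. On $(u,t]$, the work $W_m$ falls by at least $0.9(t-u)-\mathrm{err}$. Since $y$ falls by at most one per slot and $Kh\ge320n$, the quantity $(21n+1)\theta_m$ falls by at most $0.1(t-u)$. Therefore $W_m(t)\le22n\theta_m(t)$.

Now divide (3) by $\sigma_my=Kh\theta_m$ and use $22/320<0.07$. For small $\epsilon$,
$$\frac{D_m}{\theta_m}-0.001\le\frac{V_m}{\sigma_my}\le\frac{D_m}{\theta_m}+0.07 .$$
Each of (R1)–(R3) follows by comparing server $m$ with server $0$. ∎

### E. Proof of Lemma 5

We drop the subscript $m$ from $D$, $W$ and $Z$. By Lemma 4 and $\sigma_m\le1/G$, we have $0.99\,\theta\le\theta_m(t)\le1.01\,\theta$ on $[v,v+30n\theta]$. The age $D$ grows by at most one per slot, so $D\le0.75\,\theta$ on $J$. This proves the first property.

By (R2), every task of the outlet $\{m\}$ that is released during $J$ joins $m$. By (6), these tasks bring work at least $5\theta-O(\theta/G)>4\theta$. Thus $Z(v+\theta/2)>v+4\theta$. Put $u=v+2\theta$. By (2), $D\ge1.5\,\theta$ on $[u,v+4\theta]$.

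Let $u'$ be the first time after $u$ with $D\le1.1\,\theta$, so that $u'>v+4\theta$. By (R1), no visitor joins during $[u,u')$, and work arrives there at rate at most $2h\le0.1$. Since $W(u)\le23n\theta$ and the server does not empty, $u'$ exists and $u'-u\le26n\theta$.

Every task present at $u'$ arrived in $[u'-1.1\,\theta,u']\subset(u,u']$. Hence $W(u')\le0.11\,\theta+\mathrm{err}$. Set $v'=Z(u')$. By (2),
$$D(v')<v'-u'=W(u')\le\theta/5 .$$
So $v'$ is a dip, and it lies in the stated range.

For the second property, let $t$ be in the release interval. If $t<Z(u)$, then (2) gives $D(t)\ge t-u\ge(1.2n-2)\theta$, which suffices. Otherwise, let $a=t-D(t)$ be the arrival time of the oldest task. Since $Z(u)\le t<Z(u')$, (2) gives $u<a\le u'$ and $t\ge Z(a-1)$. By (1),
$$v'-t\le Z(u')-Z(a-1)\le0.1\,(v'-a)+\mathrm{err}=0.1\,(v'-t)+0.1\,D(t)+\mathrm{err}.$$
Thus $D(t)\ge9(v'-t)-\mathrm{err}\ge2.6\,n\theta$. ∎

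### F. Proof of Lemma 6

Starting from the dip at $t_0$, Lemma 5 gives each server of stage $k$ a sequence of consecutive cycles. Fix $I=(u,t]$ with $\max(t_0,t/2)\le u\le t\le\zeta$, and keep only the cycles contained in $I$. For each server, they cover all of $I$ except a part of length $O(s_{kn}t)$. In layer $r$, these cycles have length $O(s_rt)$, and their intake intervals have length at least $c\,s_rt$, where $c>0$ depends only on $K$. The number of cycles is therefore bounded by a constant of the system, so the $\mathrm{err}$ terms summed below remain negligible.

For a shared outlet $\Gamma$ of stage $k$, let $U_\Gamma$ be the union of the intake intervals of its $n$ servers. Write $\operatorname{avg}$ for the average over these outlets.

*Step 1: the sets $U_\Gamma$ are small on average.* By (R2), every task of $\Gamma$ released during $U_\Gamma$ joins a server of $\Gamma$. Each maximal interval of $U_\Gamma$ has length at least $c\,G\,s_{(k-1)n}t$. Applying (6) to each of them shows that these tasks have volume at least
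$$\nu_\Gamma|U_\Gamma|\big(\tfrac12-O(1/G)\big).$$
On the other hand, by (1), the visitors that join $m$ during $I$ have volume at most $\sigma_m(|I|+W_m(t)+\mathrm{err})$. Sum over the shared outlets and over the servers, and use Lemma 4:
$$20nS_k\big(\tfrac12-O(1/G)\big)\operatorname{avg}|U_\Gamma|\le nS_k\big(|I|+O(s_{kn}t)\big).$$
For large $G$, this gives
$$\operatorname{avg}|U_\Gamma|\le0.11\,|I|+O(s_{kn}t).\tag{7}$$

*Step 2: $U_\Gamma$ controls the time spent outside release intervals.* Let $N_m$ be the length of the part of $I$ outside the release intervals of $m$. We claim that
$$\sum_{m\in\Gamma}N_m\le4n|U_\Gamma|+O\big(|I|/G+s_{kn}t\big).\tag{8}$$
For $m\in\Gamma$ in layer $r$, let $U^m$ be the union of the intake intervals of the servers of $\Gamma$ in layers above $r$. Divide the cycles of $m$ into three classes.

- *Cycles disjoint from $U^m$.* Such a cycle, with intake interval $J$, contributes at most $3n|J|$ to $N_m$. Taken over all $m\in\Gamma$, these intervals $J$ are pairwise disjoint subsets of $U_\Gamma$. Their total contribution is at most $3n|U_\Gamma|$.
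- *Cycles contained in $U^m$.* These contribute at most $|U_\Gamma|$ for each $m$, hence at most $n|U_\Gamma|$ in total.
- *All other cycles.* Each contains an endpoint of an intake interval from a higher layer. There are $O(|I|/(s_{r+1}t))$ such endpoints, and each cycle of $m$ has length $O(s_rt)$. These cycles contribute $O(|I|/G)$.

Adding the parts of $I$ not covered by cycles proves (8).

*Step 3: averaging.* A uniformly chosen shared outlet contains a uniformly chosen server from each layer, and all layers of the stage have total size $S_k$. By (7) and (8), for large $G$,
$$\sum_{o\in\text{stage }k}\frac{\sigma_o}{nS_k}N_o=\frac1n\operatorname{avg}\sum_{m\in\Gamma}N_m\le\frac{|I|}2+O(s_{kn}t).$$
Now let $\Gamma'$ be an outlet of stage $k+1$. Its type with home $o$ has volume rate $\nu_{\Gamma'}\sigma_o/(nS_k)$. By (R3), the tasks of this type are released throughout the release intervals of $o$. The volume of $\Gamma'$ released in $I$ is therefore at least
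$$\nu_{\Gamma'}\sum_o\frac{\sigma_o}{nS_k}\big(|I|-N_o\big)-\mathrm{err}\ \ge\ \nu_{\Gamma'}\Big(\frac{|I|}2-O(s_{kn}t)\Big).$$
This is (6) for stage $k+1$. ∎
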